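# THE PRICE OF CROSS-ACTION SHARING REVISITED: SHORT PROOFS OF THE REGRET BOUND AND THE INFORMATION LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Actions with a common input law can pool their observations, but a learner must pay to discover the equality. Anonymous (2026) measures this cost in two main theorems: a regret bound for Certified Response-First Optimism (CRFO), and matching sample-complexity bounds for two-policy selection. We give short, self-contained proofs of both at full strength. The selection theorem reduces to one fact: the nearest admissible model with the opposite answer lies at a distance of order $s_*$, the decision resolution. One alternative and the Cauchy–Schwarz inequality give the lower bound, and one confidence ball gives the upper bounds. Known equality becomes a special case, and the adaptive constant drops from $2^{28}$ to $2^{10}$. The regret theorem, with its exact constants, follows from a deterministic one-episode inequality and a tail bound for one nonnegative number per episode.

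## 1 INTRODUCTION

In reinforcement learning (RL), an observation made under one action can be informative about another. For example, two routes into a queue may carry the same arrival law, even though the effect of an arrival must be learned separately at each backlog. Anonymous (2026), called *the source* below, studies such sharing when the equalities are unknown. Its Theorem 2 bounds control regret, and its Theorem 5 determines the information price of unknown sharing. We prove both and keep their numbers.

The existing proofs follow two established routes. The regret proof propagates value errors stage by stage (Azar et al., 2017; Neu & Pike-Burke, 2020). The selection proof combines stopped change of measure (Kaufmann et al., 2016) with an interval designed for a product of estimates. Our aim is to remove steps from these arguments. Appendix A credits the ideas that we retain.

First, **one margin calculation** gives both sides of the information price. Our rule stops when all admissible models in a confidence ball agree. It needs no product interval, no equality test, and no concentration at random response counts. The lower bound uses one alternative at a deterministic time, so it needs no stopped likelihood.

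Second, **one tail integral** gives termination, the reference-tuned cost, and the iterated-logarithmic cost. We never solve for the first look at which a radius becomes small.

Third, **episode-level accounting** removes value functions from the probabilistic part of the regret proof. One identity replaces both the optimism induction and the value-error recursion. The saving here is more modest, because visit counting and certification remain as in the source.

The only result used without proof, beyond elementary probability and dynamic programming, is Hoeffding's lemma.

## 2 PROBLEM FORMULATION

Consider $K$ episodes of a Markov decision process with $S$ states, $A$ actions, horizon $H\ge2$, initial state $s_1$, and rewards $r_h^k\in[0,1]$. The history before episode $k$ is $\mathcal F_{k,0}$. The history up to and including the action $a_h^k$ is $\mathcal F^-_{k,h}$.

### 2.1 Observed inputs and sharing

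Known maps produce a nominal state $z_h^k=\phi_h(s_h^k,a_h^k)$, with $Z$ possible values, and a signature $c_h^k=\psi_h(u_h^k)$ of the observed input $u_h^k$, with $C$ possible values. For unknown $\mu$ and $P$,

$$
\mathcal L(c_h^k\mid\mathcal F^-_{k,h})=\mu_{h,a_h^k},\qquad
\mathcal L(s_{h+1}^k\mid\mathcal F^-_{k,h},u_h^k)=P_h(\cdot\mid z_h^k,c_h^k),\qquad
\mathbb E[r_h^k\mid\mathcal F^-_{k,h}]=R_h(s_h^k,a_h^k).\tag{1}
$$

Rewards may be correlated with inputs and successors. Set $\zeta_R=0$ if $R$ is known and $\zeta_R=1$ otherwise. The number of distinct laws $\mu_{h,a}$ at stage $h$ is $m_h^\star$.

### 2.2 Values and regret

Put $B_h=H-h$ and

$$
(\mathcal B_hV)(s,a)=R_h(s,a)+\sum\nolimits_c\mu_{h,a}(c)\,(P_hV)(\phi_h(s,a),c).
$$

Let $V^\pi$ be the value of a deterministic Markov policy and $V^*$ the optimal value. For $\mathcal F_{k,0}$-measurable policies $\pi^k$, define $\mathrm{Reg}(K)=\sum_{k\le K}[V_1^*(s_1)-V_1^{\pi^k}(s_1)]$. We use two basic properties of total variation:

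$$
\mathrm{TV}(p,q)=\max_E\,[p(E)-q(E)],\qquad |(p-q)^\top f|\le(\max f-\min f)\,\mathrm{TV}(p,q).\tag{2}
$$

## 3 WARM-UP: ONE TAIL BOUND

Hoeffding's lemma states that $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2/8}$ for $X\in[0,1]$ and all real $t$ (Hoeffding, 1963). The following standard bound supplies all our concentration estimates. Part (b) is a form of the inequality of Maurer (2003).

**Lemma 1 (Lower tails).** *Let $(\mathcal G_k)$ be a filtration and $\mathbb E_k=\mathbb E[\cdot\mid\mathcal G_k]$. For $k\le K$, let $X_k\ge0$ be $\mathcal G_{k+1}$-measurable. For constants $x,n,\sigma>0$, each conclusion below holds with probability at least $1-e^{-x}$.*

*(a) If $X_k\le1$, and $I_k\in\{0,1\}$ is $\mathcal G_k$-measurable with $\sum_kI_k\le n$, then $\sum_kI_k(\mathbb E_kX_k-X_k)\le\sqrt{nx/2}$.*

*(b) If $\mathbb E_kX_k^2\le\sigma^2$, then $\sum_k(\mathbb E_kX_k-X_k)\le\sigma\sqrt{2Kx}$.*

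*Proof.* For $t>0$, the summands $D_k$ satisfy $\mathbb E_ke^{tD_k}\le e^{t^2v_k/2}$. In (a), Hoeffding's lemma gives this with $v_k=I_k/4$. In (b), the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives it with $v_k=\sigma^2$. Hence $\exp(t\sum D_k-t^2\sum v_k/2)$ has mean at most one. Apply Markov's inequality at $t=\sqrt{2x/v}$, where $v=n/4$ in (a) and $v=K\sigma^2$ in (b). □

## 4 ALGORITHM DESIGN

This section recalls CRFO without modification. For $\delta\in(0,1)$ and integers $d\ge0$, set

$$
L=\log\frac{64H(2A+ZC+\zeta_RSA)(K+1)}{\delta},\qquad L_d=L+d\log2,\qquad r_d(n)=\min\{1,\sqrt{L_d/(2n)}\},
$$

with $r_d(0)=1$. The case $d=0$ is the reward radius.

### 4.1 Certification

A *certificate* is issued at an episode-end stopping time $0\le\tau\le K$ and is determined by the history at that time. It consists of action partitions $\Pi_h$, with $m_h$ blocks, and numbers $\epsilon_{h,G}\in[0,1]$ for $G\in\Pi_h$. It is *valid* if the laws $\mu_{h,a}$, $a\in G$, have TV diameter at most $\epsilon_{h,G}$ for every block. Write $\epsilon_h=\max_G\epsilon_{h,G}$. Singletons have $\epsilon_{h,\{a\}}=0$, and stage $H$ uses singletons.

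The *gated test* takes a separation $\gamma\in(0,1]$ and sets $n_\gamma=\lceil32L_C/\gamma^2\rceil$. It runs only if $An_\gamma<K$ and $HAn_\gamma\le F^A$, where $F^A$ is defined in Section 5.1. Otherwise it returns singletons at $\tau=0$.

The test proceeds in cycles of $A$ episodes, each trying every action once per stage. After $n$ cycles, let $\hat d$ be the TV distance between the signature histograms of two actions at a stage $h<H$. The pair is labeled equal if $\hat d+2r_C(n)<\gamma$, and different if $\hat d>2r_C(n)$. Once all pairs have unique labels that describe partitions, the test returns those partitions with zero diameters. If this has not happened by cycle $n_\gamma$, it returns singletons.

### 4.2 Optimistic planning

In episode $k>\tau$, all statistics come from episodes $\tau+1,\dots,k-1$. Let $G_h(a)$ be the block of $a$, and $I_h(a)=\{\{a\},G_h(a)\}$. The learner keeps:

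- for $i\in I_h(a)$, the histogram $\hat\mu^k_{h,i}$ of the $n^k_{h,i}$ signatures seen under actions in $i$, and the radius $\lambda^k_{h,i}=\min\{1,r_C(n^k_{h,i})+\epsilon_{h,i}\}$;
- the histogram $\hat P_h^k(\cdot\mid z,c)$ of the $n^k_{h,z,c}$ successors seen at $(z,c)$;
- the mean $\hat R_h^k(s,a)$ of the $N^k_{h,s,a}$ rewards seen at $(s,a)$, replaced by $R_h(s,a)$ when $\zeta_R=0$.

Empty histograms are uniform and empty means are zero. Starting from $\overline V^k_{H+1}=0$, it computes

$$
\begin{aligned}
\bar R_h^k(s,a)&=\min\{1,\ \hat R_h^k(s,a)+\zeta_Rr_0(N^k_{h,s,a})\},\\
W_h^k(z,c)&=\min\{B_h,\ (\hat P_h^k\overline V^k_{h+1})(z,c)+B_hr_S(n^k_{h,z,c})\},\\
\overline Q_h^k(s,a)&=\min\Big\{B_h+1,\ \bar R_h^k(s,a)+\min_{i\in I_h(a)}\big[\hat\mu_{h,i}^{k\top}W_h^k(\phi_h(s,a),\cdot)+B_h\lambda^k_{h,i}\big]\Big\},
\end{aligned}
$$

and $\overline V_h^k=\max_a\overline Q_h^k(\cdot,a)$. The policy $\pi^k$ is greedy, with ties broken by smallest index.

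## 5 THEORETICAL GUARANTEES AND PROOF MECHANISMS

### 5.1 Regret including certification

Put $H_1=\sum_hB_h$, $H_2=\sum_hB_h^2$, and $\mathcal C_d(J,K)=J+\sqrt{2L_dJK}$. Define

$$
\begin{aligned}
\mathfrak S&=\min\Big\{H_1\mathcal C_C(A,K),\ \sum\nolimits_{h<H}B_h[\mathcal C_C(m_h,K)+K\epsilon_h]\Big\},\\
F(x)&=2x+2H_1\mathcal C_S(ZC,K)+2\zeta_RH\mathcal C_0(SA,K)+4\sqrt{2KH_2L}.
\end{aligned}
$$

The function $F$ is exactly the source's $F_{\rm MB}$. Write $F^A=F(H_1\mathcal C_C(A,K))$ and $F^m=F(\sum_{h<H}B_h\mathcal C_C(m_h^\star,K))$, so that $F^m\le F^A$.

**Theorem 2 (Regret of CRFO).** *Suppose that, at each $h<H$, distinct signature laws are at least $\gamma$ apart in TV. With probability at least $1-\delta$, CRFO with the gated test satisfies*

$$
\mathrm{Reg}(K)\le\min\{HK,\ 2\min\{F^A,\ HAn_\gamma+F^m\}\}.\tag{3}
$$

*Without any separation assumption, a certificate that is valid with probability at least $1-\delta/4$ gives, with probability at least $1-\delta$,*

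$$
\mathrm{Reg}(K)\le\min\{HK,\ H\tau+F(\mathfrak S)\}.\tag{4}
$$

*Known exact groups correspond to $\tau=\epsilon_h=0$.*

*Proof sketch.* Lemma 1(a) makes all estimates accurate. Lemmas 3 and 4 then give (4), and the two outcomes of the gate give (3). Appendix B contains the complete proof. □

### 5.2 One number per episode

Call episode $k>\tau$ *accurate* if, for all $h,s,a,z,c$ and $i\in I_h(a)$,

$$
\mathrm{TV}(\hat\mu^k_{h,i},\mu_{h,a})\le\lambda^k_{h,i},\qquad
\mathrm{TV}(\hat P^k_h(\cdot\mid z,c),P_h(\cdot\mid z,c))\le r_S(n^k_{h,z,c}),\qquad
|\hat R_h^k-R_h|(s,a)\le\zeta_Rr_0(N^k_{h,s,a}).
$$

The *width* of the episode is

$$
Y_k=2\sum_{h=1}^H\Big[\zeta_Rr_0(N^k_{h,s_h^k,a_h^k})+B_hr_S(n^k_{h,z_h^k,c_h^k})+B_h\min_{i\in I_h(a_h^k)}\lambda^k_{h,i}\Big].
$$

Set $Y_k=0$ for $k\le\tau$, and let $y_k=\mathbb E[Y_k\mid\mathcal F_{k,0}]$.

**Lemma 3 (Regret of one episode).** *If episode $k$ is accurate, then $V_1^*(s_1)-V_1^{\pi^k}(s_1)\le\min\{H,y_k\}$.*

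**Lemma 4 (Total expected width).** *With probability at least $1-e^{-L}$, $\sum_k\min\{H,y_k\}\le F(\mathfrak S)$.*

Lemma 3 holds history by history, while Lemma 4 involves no value function and assumes no valid certificate. The cap $H$ is what makes this separation work. A width can be of order $H^2$, so a range bound alone would lose a factor $\sqrt H$ in the last term of $F$. Rescaling the width to have mean at most $H$ recovers that factor.

### 5.3 The information price as a margin

In the selection task, each episode offers a first action $a\in\{0,1\}$ and reveals $c\sim\mathrm{Bern}(p_a)$ and $Y\mid c\sim\mathrm{Bern}(m_c)$. No other feedback is informative about the unknown $p_0,p_1,m_0,m_1\in(0,1)$. With $q_a=(1-p_a)m_0+p_am_1$ and a known $\varepsilon$, the two target policies differ in value by

$$
\theta=q_0-(1-\varepsilon)q_1-\varepsilon/2=\varepsilon(q_0-\tfrac12)-(1-\varepsilon)(p_1-p_0)(m_1-m_0).\tag{5}
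$$

The class $\mathcal M_\gamma$ consists of the models with $\theta\ne0$ in which $p_0=p_1$ or $|p_1-p_0|\ge\gamma$. Procedures in $\mathcal A_\delta(\mathcal M_\gamma)$ must, on every model in the class, stop after an almost surely finite number $T$ of episodes and report the sign of $\theta$ with error probability at most $\delta$.

The reference $M_{\Delta,\kappa}$ has $p_0=p_1=1/2$ and $m_c=1/2+\Delta+(2c-1)\kappa/2$. Its gap and resolutions are

$$
g=\varepsilon\Delta,\qquad r_*=\frac{g}{\kappa+\sqrt g},\qquad s_*=\min\{\Delta,\max\{\gamma,r_*\}\}.
$$

Since $|p_1-p_0|<1$, the known-equality class $\mathcal M_=$ is $\mathcal M_1$, for which $s_*=\Delta$. It therefore needs no separate treatment.

Identify a model with its pair $x=(x_0,x_1)$ of laws of $(c,Y)$, and put $D(x,x')=\max_a\mathrm{TV}(x_a,x'_a)$. Fix an integer $n_0\ge1$. At look $j\ge0$, let $\hat x_j$ be the pair of empirical laws from the first $n_j=2^jn_0$ episodes of each action, and set

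$$
\ell_j=\log\frac{32(j+1)^2}{\delta},\qquad w_j=\sqrt{\ell_j/n_j}.
$$

**Ball rule.** Stop at the first look at which all models of $\mathcal M_\gamma$ within distance $w_j$ of $\hat x_j$ have the same sign of $\theta$. Report that sign, or $+$ if there is no such model.

**Theorem 5 (Information price).** *Let $0<\delta\le1/4$, $0<\varepsilon\le1/2$, $0\le\gamma\le1$, $0<\Delta\le1/20$, and $0\le\kappa\le7/10$. Then*

$$
2^{-14}s_*^{-2}\log(1/\delta)\le\inf_{\mathcal A\in\mathcal A_\delta(\mathcal M_\gamma)}\mathbb E_{M_{\Delta,\kappa}}T\le2^{12}s_*^{-2}\log(1/\delta).\tag{6}
$$

*The ball rule with $n_0=1$ uses neither $\Delta$ nor $\kappa$, belongs to $\mathcal A_\delta(\mathcal M_\gamma)$, and satisfies*

$$
\mathbb E_{M_{\Delta,\kappa}}T\le2^{10}s_*^{-2}\big[\log(32/\delta)+2\log(2+\log_2s_*^{-2})\big].\tag{7}
$$

The source states the order in (6) for $\gamma\le1/7$ and for $\mathcal M_=$. It states (7), with $2^{28}$, for its own product-aware rule. Appendix D proves (7) for that rule as well.

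*Proof sketch.* Lemma 6 locates the opposite answer at distance of order $s_*$. A nearby negative model forces the lower bound. The absence of nearer ones makes the ball rule stop, and Lemma 7 bounds its expected time. Appendix C contains the complete proof. □

**Lemma 6 (Margin).** *(a) Every model of $\mathcal M_\gamma$ within distance $s_*/4$ of $M_{\Delta,\kappa}$ has $\theta>0$.*

*(b) Some model of $\mathcal M_\gamma$ with $\theta<0$ has all four parameters in $[1/20,19/20]$, each within $3s_*$ of its reference value.*

For the true model $x$, write $\xi_j=D(\hat x_j,x)$. These errors are defined at all looks by continuing the two sample sequences after stopping.

**Lemma 7 (From margin to time).** *Fix a true model and $\eta>0$. Suppose a rule has stopped by look $j$ whenever $\max\{\xi_j,w_j\}\le\eta$. Then*

$$
\mathbb ET\le2n_0+8\eta^{-2}(\Lambda+1),\qquad\text{where }\ \Lambda=\log(32/\delta)+2\log(4+u),\quad u=\max\Big\{0,\log_2\frac1{n_0\eta^2}\Big\}.
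$$

## 6 CONCLUSION

The change from first-order to second-order sharing cost comes from the relation $r_*(\kappa+r_*)\asymp\varepsilon\Delta$, which fixes the distance to the opposite decision. Once that distance is known, the statistical argument does not use the product structure. In the control problem, planning and concentration interact through a single width per episode. The ball rule does require solving two four-parameter feasibility problems at each look, so the source's closed-form rule remains easier to implement.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked.

## A BACKGROUND AND EXTENDED RELATED WORK

The source contains the only earlier proofs of these two theorems known to us. The models, CRFO, and the resolutions $r_*,s_*$ are due to its authors.

### A.1 Optimistic exploration

The source proves its Theorem 2 through its Lemmas 3, 4, 10–16 and 18 and Corollary 19. We keep its device of averaging response errors under the true input law, and its reasoning for the pair test and the gate. Visit counting is standard (Jaksch et al., 2010), as is the union bound over outcome subsets (Weissman et al., 2003). The Bellman residual identity in Appendix B.1 is also standard (Osband et al., 2017; Foster & Rakhlin, 2023). What we add is the rescaling in Lemma 4, which lets this identity deliver the exact envelope $F$.

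### A.2 Fixed-confidence identification

Sequential testing through the distance from an empirical law to the hypotheses goes back at least to Hoeffding & Wolfowitz (1958). Nearest alternatives govern identification rates in Garivier & Kaufmann (2016), Juneja & Krishnasamy (2018), and, in a more general form, Degenne & Serré (2026). Skiredj et al. (2026) project confidence regions to certify products of Bernoulli means, and also find that vanishing factors change the exponent. Their observation model and target differ from those here. Iterated-logarithmic adaptation is classical (Farrell, 1964; Jamieson et al., 2014), as is the second-moment two-point method (Tsybakov, 2009).

The source proves its Theorem 5 through its Lemmas 6 and 36–38 and the stopped-likelihood step of its Lemma 32. We retain its dyadic looks and its idea of perturbing input and response together. Our contribution is the two-sided margin lemma and the resulting proof. The source's appendix has constants $2^{-12}$ and $2^{32}$ in (6), so our lower constant is weaker and our upper constant is stronger. Its theorem asserts only the order.

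## B PROOF OF THEOREM 2

### B.1 Proof of Lemma 3

Fix $h,s,a$, put $z=\phi_h(s,a)$, and suppress $k$ and the fixed indices. The vectors $v=(P_h\overline V_{h+1})(z,\cdot)$ and $W=W_h(z,\cdot)$ lie in $[0,B_h]^C$. Accuracy and (2) give

$$
0\le\bar R-R\le2\zeta_Rr_0(N),\qquad
0\le W(c)-v(c)\le2B_hr_S(n_{z,c}),\qquad
0\le\hat\mu_i^\top W+B_h\lambda_i-\mu_a^\top W\le2B_h\lambda_i.
$$

The caps preserve the lower bounds because $R\le1$ and $v\le B_h$. Add the first inequality, the $\mu_a$-average of the second, and the minimum over $i$ of the third. Since $\mathcal B_h\overline V_{h+1}\le B_h+1$, we obtain

$$
0\le(\overline Q_h-\mathcal B_h\overline V_{h+1})(s,a)\le2\Big[\zeta_Rr_0(N)+B_h\sum\nolimits_c\mu_a(c)r_S(n_{z,c})+B_h\min_i\lambda_i\Big].\tag{8}
$$

With $\overline V$ held fixed, telescoping gives, for every policy $\pi$,

$$
\overline V_1(s_1)-V_1^\pi(s_1)=\mathbb E^\pi\sum_{h=1}^H\big[\overline V_h(s_h)-(\mathcal B_h\overline V_{h+1})(s_h,a_h)\big].
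$$

For an optimal policy, the right side is nonnegative by (8) and $\overline V_h(s)\ge\overline Q_h(s,a)$. For $\pi^k$ we have $\overline V_h(s_h)=\overline Q_h(s_h,a_h)$, so (8) and (1) bound the right side by $y_k$. Subtract the two identities. The bound $H$ holds because values lie in $[0,H]$. □

### B.2 Proof of Lemma 4

A counter visited $N$ times contributes $\sum_{n<N}r_d(n)\le1+\sqrt{2L_dN}$. By Cauchy–Schwarz, at most $K$ visits to $J$ counters contribute at most $\mathcal C_d(J,K)$. Apply this at each stage to the reward counters, the response counters, and either the action or the block counters. On every history,

$$
\sum\nolimits_kY_k\le2\zeta_RH\mathcal C_0(SA,K)+2H_1\mathcal C_S(ZC,K)+2\mathfrak S.
$$

Put $X_k=HY_k/\max\{H,y_k\}$. Then $0\le X_k\le Y_k\le\sum_h(2+4B_h)=2H^2$. Given $\mathcal F_{k,0}$, the mean of $X_k$ is $\min\{H,y_k\}$, so its second moment is at most $2H^3$. For $H\ge2$ we have $H_2=H(H-1)(2H-1)/6\ge H^3/8$. Lemma 1(b), with $\sigma^2=16H_2$ and $x=L$, therefore gives

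$$
\sum\nolimits_k\min\{H,y_k\}\le\sum\nolimits_kY_k+4\sqrt{2KH_2L}\le F(\mathfrak S)
$$

with probability at least $1-e^{-L}$. □

### B.3 Completion of the proof

*Step 1. Accuracy.* Fix a stage $h$. Attach three signature streams to each action $a$: its certification observations, its later observations, and the later observations of its block $G_h(a)$. There are also $ZC$ successor streams and $\zeta_RSA$ reward streams.

Take $\mathcal G_k=\mathcal F^-_{k,h}$, enlarged by $u_h^k$ for a successor stream. For a stream and a fixed $1\le n\le K$, let $I_k$ indicate that episode $k$ supplies one of its first $n$ observations. This indicator is $\mathcal G_k$-measurable, because earlier episodes determine the event $\{\tau<k\}$ and, on that event, the partition.

For a stream with $d$ outcomes, apply Lemma 1(a) with $x=L_d$ to the indicators of its $2^d$ outcome subsets. For a reward stream, apply it with $x=L$ to $r_h^k$ and $1-r_h^k$. Over all stages, streams, and $n$, the failure probability is at most

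$$
HK(3A+ZC+2\zeta_RSA)e^{-L}\le\delta/32.
$$

Work outside this failure event and that of Lemma 4. Their total probability is below $\delta/16$. Each mean of $n$ rewards is then within $r_0(n)$ of its true value. By (2), each histogram of $n$ observations is within $r_d(n)$ of the average of their conditional laws. For a block $G$ of a valid certificate, this average is within $\epsilon_{h,G}$ of $\mu_{h,a}$ for every $a\in G$.

A valid certificate thus makes every episode after $\tau$ accurate. Each earlier episode costs at most $H$, and $\mathrm{Reg}(K)\le HK$ always. Lemmas 3 and 4 now give (4), with total failure probability below $\delta/16+\delta/4$.

*Step 2. The gate skips the test.* Singletons are valid, so $\mathrm{Reg}(K)\le\min\{HK,F^A\}$. Skipping implies $\min\{HK,F^A\}\le HAn_\gamma$, and (3) follows.

*Step 3. The gate runs the test.* On the event of Step 1, each $\hat d$ is within $2r_C(n)$ of the true distance. By separation, every label issued is correct. At $n=n_\gamma$ we have $4r_C(n)<\gamma$, so every pair receives a label. The test therefore returns the true partitions, with $\tau\le An_\gamma$. By (4), $\mathrm{Reg}(K)\le HAn_\gamma+F^m\le2F^A$, which proves (3). □

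## C PROOF OF THEOREM 5

Write $s=s_*$ and $M=M_{\Delta,\kappa}$.

### C.1 Proof of Lemma 6

Since $0<r_*\le\sqrt g$, we have $g-r_*(\kappa+r_*)=r_*(\sqrt g-r_*)\in[0,g/4]$. Thus

$$
\tfrac34g\le r_*(\kappa+r_*)\le g.\tag{9}
$$

*(a)* Both actions have the same law of $(c,Y)$ under $M$. Any law within TV distance $\alpha<1/2$ of it has category mean $p'$, successor mean $q'$, and conditional means $m'_b$ satisfying

$$
|p'-\tfrac12|\le\alpha,\qquad|q'-\tfrac12-\Delta|\le\alpha,\qquad|m'_b-m_b|\le2\alpha\quad(b=0,1).\tag{10}
$$

For the last bound, apply (2) to $\mathbf 1\{c=b\}(Y-m'_b)$. Its range has length one, and its means under the two laws are $0$ and $(m_b-m'_b)/2$.

Taking $\alpha=s/4$, a model in (a) has

$$
\varepsilon(q'_0-\tfrac12)\ge\tfrac34g,\qquad|p'_1-p'_0|\le s/2,\qquad|m'_1-m'_0|\le\kappa+s.
$$

If $s\le\gamma$, membership in $\mathcal M_\gamma$ forces $p'_1=p'_0$. Otherwise $s\le r_*$, and (9) bounds the product term of (5) in absolute value by $g/2$. In both cases $\theta'>0$.

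*(b)* Lower $m_0$ by $3s$ and, if $s<\Delta$, also raise $p_1$ by $3s$. The parameters stay in $[1/20,19/20]$, because $m'_0\ge1/2-2\Delta-\kappa/2\ge1/20$, $m_1\le9/10$, and $p'_1\le13/20$.

If $s=\Delta$, the input laws remain equal and $\theta'=-g/2$. If $s<\Delta$, then $s=\max\{\gamma,r_*\}$, so $p'_1-p'_0\ge\gamma$. By (5) and (9),

$$
\theta'\le g-\tfrac32s(\kappa+3s)\le g-\tfrac98g<0.\qquad\square
$$

### C.2 Information lower bound

Let $M'$ be the model of Lemma 6(b). Take any procedure in $\mathcal A_\delta(\mathcal M_\gamma)$ with $\mathbb E_MT<\infty$, and put $n=\lfloor8\,\mathbb E_MT\rfloor$. Let $E$ be the event that it stops within $n$ episodes and reports $+$. Correctness and Markov's inequality give $\mathbb P_M(E)\ge3/4-1/8=5/8$ and $\mathbb P_{M'}(E)\le\delta$.

Run exactly $n$ episodes, playing action zero after stopping. The learner's choices cancel from the likelihood ratio $U=d\mathbb P_M/d\mathbb P_{M'}$, which leaves $2n$ Bernoulli ratios. Under $M'$, a ratio with parameters $b,b'$ has conditional second moment

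$$
1+\frac{(b-b')^2}{b'(1-b')}\le1+\frac{9s^2}{19/400}\le e^{200s^2}.
$$

By Cauchy–Schwarz and $\delta\le1/4$,

$$
\delta^{3/4}\le\tfrac{25}{64}\le\mathbb P_M(E)^2\le\mathbb P_{M'}(E)\,\mathbb E_{M'}U^2\le\delta\,e^{400ns^2}.
$$

Hence $\mathbb E_MT\ge n/8\ge\log(1/\delta)/(12800s^2)$, which proves the lower bound in (6).

### C.3 Proof of Lemma 7

Lemma 1(a), applied to two actions and sixteen outcome subsets, gives

$$
\mathbb P(\xi_j>t)\le32e^{-2n_jt^2}\qquad(t>0).\tag{11}
$$

Put $y=n_j\eta^2$. At every look, $\mathbb P(T>2n_j)\le e^{\ell_j-y}$. Indeed, if $w_j\le\eta$, this follows from (11) and $e^{\ell_j}\ge32$. If $w_j>\eta$, the right side exceeds one.

Since $j\le u+\log_2y\le u+y$, we have $j+1\le(4+u)(1+y/4)\le(4+u)e^{y/4}$. Thus $\ell_j\le\Lambda+y/2$. For $t\ge2n_0$, choose $j$ with $2n_j\le t<4n_j$ to obtain $\mathbb P(T>t)\le e^{\Lambda-t\eta^2/8}$. Therefore

$$
\mathbb ET\le2n_0+\int_0^\infty\min\{1,e^{\Lambda-t\eta^2/8}\}\,dt=2n_0+8\eta^{-2}(\Lambda+1).\qquad\square
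$$

### C.4 Correctness and cost of the ball rule

*Correctness.* Fix any $n_0$ and any true model in $\mathcal M_\gamma$. By (11), the probability that some ball misses it is at most $\sum_j32e^{-2\ell_j}\le\sum_je^{-\ell_j}<\delta$. Otherwise any reported sign is correct.

*Termination.* If $\max\{\xi_j,w_j\}\le\eta$, the ball lies within distance $2\eta$ of the true model. The first formula in (5) shows that $\theta$ is 2-Lipschitz for $D$. Lemma 7 thus applies with $\eta=|\theta|/5$, so $\mathbb ET<\infty$ and the rule belongs to $\mathcal A_\delta(\mathcal M_\gamma)$.

*Cost at $M$.* By Lemma 6(a), Lemma 7 applies with $\eta=s/8$. For $n_0=\lceil\eta^{-2}\rceil$ we have $u=0$, so

$$
\mathbb E_MT\le\eta^{-2}[62+8\log(1/\delta)]\le2^{12}s^{-2}\log(1/\delta).
$$

This completes (6). For $n_0=1$, the bound $s\le1/20$ gives $4+u=10+\log_2s^{-2}\le2(2+\log_2s^{-2})$. Writing $\Gamma>4$ for the bracket in (7), we obtain

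$$
\mathbb E_MT\le2+512s^{-2}(\Gamma+3)\le2^{10}s^{-2}\Gamma.\qquad\square
$$

## D THE SAME BOUND FOR THE PRODUCT-AWARE RULE

Nothing above depends on this appendix. It shows that (7) also holds for the particular rule named in the source.

That rule uses the same looks, with $n_0=1$. Let $\hat p_a$ be the category means and $\bar Y$ the mean of all successors. Let $\hat m_c$ be the successor mean over the $N_c$ episodes with category $c$, or $1/2$ if there are none. Put $\hat d=\hat p_1-\hat p_0$, $\hat\kappa=\hat m_1-\hat m_0$, and $\hat q_0=\hat m_0+\hat p_0\hat\kappa$. Let $r_p$ and $r\ge r_p$ be the values of $\min\{1,\sqrt{\ell_j/(2N)}\}$ at $N=n_j$ and $N=\min_cN_c$, with value one at $N=0$. Define

$$
\hat\theta=\varepsilon(\hat q_0-\tfrac12)-(1-\varepsilon)\hat d\hat\kappa,\qquad
B=\varepsilon r+(2-\varepsilon)|\hat\kappa|r+2(1-\varepsilon)|\hat d|r+(4-2\varepsilon)r^2.
$$

The rule reports the sign of $\hat\theta$ if $|\hat\theta|>B$. Failing that, it reports the sign of $\bar Y-1/2$ if $|\hat d|+2r_p<\gamma$ and $|\bar Y-1/2|>r_p$. Under known equality it checks only the last inequality.

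*Cost at $M$.* Suppose $\max\{\xi_j,w_j\}\le\eta=s/8$. Apply (10) to the two empirical laws and to their average. This gives $N_c\ge n_j/2$, hence $r\le\eta$, as well as

$$
|\hat d|\le2\eta,\qquad|\hat\kappa|\le\kappa+4\eta,\qquad\hat q_0-\tfrac12\ge\Delta-3\eta,\qquad\bar Y-\tfrac12\ge\Delta-\eta.
$$

If $s\le\gamma$, which includes known equality, the second test passes. Otherwise $s\le r_*$, and (9) gives $\hat\theta-B\ge\varepsilon(\Delta-4\eta)-4\eta(\kappa+6\eta)>0$. Lemma 7 and the last display of Appendix C.4 now give (7).

*Correctness.* For completeness we include the source's argument. Apply Lemma 1(a) in both directions to $\hat p_0,\hat p_1,\bar Y$ with radius $r_p$. Do the same for $\hat m_0,\hat m_1$ with radius $r$, conditionally on the categories. The total failure probability is at most $\sum_j10e^{-\ell_j}<\delta$. Outside that event,

$$
|q_0-\hat q_0|\le r+|\hat\kappa|r,\qquad|(p_1-p_0)(m_1-m_0)-\hat d\hat\kappa|\le2r(|\hat d|+|\hat\kappa|+2r),
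$$

so $|\theta-\hat\theta|\le B$. The second test can pass only when $p_0=p_1$, and then $\theta=\varepsilon(\mathbb E\bar Y-1/2)$. Both tests therefore report the correct sign. By the strong law, the estimates converge and the radii vanish, so the rule stops almost surely. □
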